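\documentclass{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LTL}{\textsc{ltl}}
\newcommand{\QLTL}{\textsc{qltl}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\rst}{{\upharpoonright}}
\newcommand{\pC}{\prec_{\mathsf{C}}}
\newcommand{\pB}{\prec_{\mathsf{B}}}
\newcommand{\pWB}{\prec_{\mathsf{WB}}}
\newcommand{\pD}{\prec_{\mathsf{D}}}
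\newcommand{\vlev}{\mathit{lev}}
\newcommand{\vturn}{\mathit{turn}}
\newcommand{\vlast}{\mathit{last}}
\newcommand{\vtest}{\mathit{test}}
\newcommand{\vcol}{\mathit{col}}
\newcommand{\At}{\mathrm{at}}
\newcommand{\Next}{\mathrm{next}}

\title{Scheduled QLTL and Projective Determinacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A prenex formula of quantified LTL describes a game in which every quantifier block chooses a valuation at every instant.
The classic semantics plays these moves block by block, and the weak-behavioral semantics of De Giacomo and Perelli plays them instant by instant.
Their behavioral semantics keeps only the partial order common to the two.
Excluded middle holds for the two linear orders and fails for the partial one.
We ask whether it holds for every \emph{schedule}, that is, every linear extension of the behavioral order, and prove that over ZFC this statement is equivalent to projective determinacy.
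We find its exact strength for each number $n$ of blocks.
For $n\le 3$ it is a theorem of ZFC.
For $n=4$ it is equivalent to the determinacy of an explicit class between $\bS^1_1$ and $\bD^1_2$, and in the constructible universe it fails for a closed formula and a computable schedule.
For $n\ge 5$ it is equivalent to $\bP^1_{n-3}$ determinacy.
\end{abstract}

\section{Introduction}

Logical accounts of planning and synthesis treat a specification as a game between an agent and its environment~\cite{BL69,PR89}.
They rely on these games being determined: when the agent has no plan, the environment has a counter-plan.
In a logic whose semantics is given by Skolem functions, this is the law of \emph{excluded middle}.
Either a formula or its negation has a witnessing Skolem function.

De Giacomo and Perelli~\cite{DP21} compare three such semantics for Quantified Linear-Time Temporal Logic (\QLTL).
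In the \emph{classic} one, an existential variable sees the entire traces of the variables quantified before it.
In the \emph{behavioral} one, it sees only their past and present.
In the \emph{weak-behavioral} one, it sees their present and the past of all variables.
Excluded middle holds for the first and the third.
It fails for the second: as observed in~\cite{DP21}, neither $\forall x\exists y(\G x\leftrightarrow y)$ nor its negation is behaviorally true.

There is a simple way to see the three semantics together.
Draw a grid with a row for each quantifier block and a column for each instant.
The classic semantics fills the grid row by row, and the weak-behavioral semantics fills it column by column.
The behavioral semantics uses the intersection of these two orders, which is only a partial order.
This suggests that excluded middle is lost because some moves are left unordered, and that any way of ordering them would restore it.
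Call a linear extension of the behavioral order a \emph{schedule}.
A schedule says how far each block runs ahead of the next one.
It turns a formula into a game of perfect information with an \LTL{} winning condition.
\emph{Does excluded middle hold under every schedule?}

In this paper we show that the answer depends on large cardinals, and we determine how.
Let $\EM_n$ state that, for every prenex formula with $n$ quantifier blocks, every interpretation of its free variables, and every schedule, either the formula or its negation is true.
We prove the following in ZFC.
\begin{itemize}
\item $\EM_1$, $\EM_2$ and $\EM_3$ hold.
\item $\EM_4$ is equivalent to the determinacy of the sets obtained by applying the game quantifier on bits to finite Boolean combinations of $\bP^0_2$ sets. These include all analytic sets.
\item For $n\ge 5$, $\EM_n$ is equivalent to $\bP^1_{n-3}$ determinacy.
\end{itemize}
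Hence excluded middle for the whole logic is equivalent to projective determinacy.
By known results of inner model theory, for $k\ge1$ the statement $\EM_{k+4}$ says exactly that the canonical mouse $M_k^{\#}(x)$ with $k$ Woodin cardinals exists and is $\omega_1$-iterable for every real $x$.

The strength of $\EM_n$ is unchanged by either of two restrictions.
We may keep free variables and use a single schedule for each $n\ge4$, whose only unusual feature is that one block runs twice as fast as the next.
Or we may keep all schedules and use only closed formulas, in which case a single formula suffices for each $n\ge5$.
We also give a closed formula with four blocks that, unless $0^{\#}$ exists, violates excluded middle under a computable schedule.

Finkel~\cite{Fin13,Fin16} showed that determinacy for certain nondeterministic automata, with a counter or with two asynchronous tapes, is equivalent to the existence of $0^{\#}$.
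There the strength comes from winning conditions that are not Borel.
Here the winning condition is plain \LTL, only the order of the moves changes, and the whole projective hierarchy is reached.
The main step is to show that two blocks running at different speeds can play an arbitrary parity game on the binary tree, although the difference in speed constrains them in one direction only.

\section{Quantified Temporal Logic and Infinite Games}

We work in ZFC and identify truth values with the bits $0$ and $1$.

\paragraph{Quantified Linear-Time Temporal Logic}
An \emph{interpretation} of a finite set $V$ of variables is a word $\pi\in(2^V)^\omega$.
Formulas of \LTL{} are built with Boolean connectives, $\X$ and $\U$, and have their usual semantics; $\F$ and $\G$ are the usual abbreviations.
We take \QLTL{} formulas~\cite{SVW87} in prenex form
\[
\varphi=Q_1X_1\ldots Q_nX_n\,\psi .
\]
Here $\psi$ is an \LTL{} formula, called the \emph{matrix}, the \emph{blocks} $X_i$ are disjoint nonempty finite sets of variables, and the quantifiers $Q_i\in\{\exists,\forall\}$ alternate.
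The remaining variables of $\psi$ are \emph{free}, and $\varphi$ is \emph{closed} if there are none.
As in~\cite{DP21}, $\neg\varphi$ is the formula with the dual quantifiers and the matrix $\neg\psi$.

\paragraph{Infinite games}
A \emph{space} is a countable product of nonempty finite sets, with the product topology.
For $A\subseteq2^\omega\times2^\omega$, the game $\mathcal G(A)$ is played by I and II, who alternately choose bits $z(0),z'(0),z(1),z'(1),\ldots$
Player I wins the play iff $(z,z')\in A$.
A player \emph{wins} a game if that player has a winning strategy, and the game is \emph{determined} if one of the players wins it.
For a class $\bG$ of sets, $\Det(\bG)$ states that $\mathcal G(A)$ is determined for all $A\in\bG$.

For a space $Z$ and $B\subseteq Z\times2^\omega\times2^\omega$, let $B_\xi$ be the section of $B$ at $\xi\in Z$, and put
\[
\Game B=\{\xi\in Z\mid \text{I wins }\mathcal G(B_\xi)\}.
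\]
Let $\bB$ be the class of finite Boolean combinations of $\bP^0_2$ sets, and let $\bR=\{\Game B\mid B\in\bB\}$.
The classes that measure the strength of excluded middle are
\[
\bG_n=
\begin{cases}
\bB & \text{if } n\le3,\\
\bR & \text{if } n=4,\\
\bS^1_{n-3}\cup\bP^1_{n-3} & \text{if } n\ge5.
\end{cases}
\]
Each is closed under continuous preimages, and so under sections.
We use the following standard facts~\cite{Kec95,Mos09,Tho97}.

\begin{enumerate}
\item[(F1)]
Languages defined in \LTL{} are $\omega$-regular.
The $\omega$-regular languages are closed under Boolean operations and projection, and belong to $\bB$.
Borel games are determined.

\item[(F2)]
A \emph{$d$-coloring} is a map $c\colon\{0,1\}^*\to\{1,\ldots,d\}$.
Let $[c]$ be the set of $b\in2^\omega$ such that $\limsup_k c(b\rst k)$ is even, where $b\rst k$ is the prefix of length $k$.
The $\bP^0_2$ subsets of $2^\omega$ are the sets $[c]$ with $d=2$.
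By the translation of Muller conditions into parity conditions, the subsets of $2^\omega$ in $\bB$ are the sets $[c]$ with $d$ arbitrary.

\item[(F3)]
Apply to the $\bP^0_2$ sets a string of $k\ge1$ alternating quantifiers over $2^\omega$, the innermost existential.
This yields exactly the $\bS^1_k$ sets if $k$ is odd, and the $\bP^1_k$ sets if $k$ is even.
For the lightface classes, the $\bP^0_2$ set is given by a computable $2$-coloring, which can be found effectively.

\item[(F4)]
An \emph{$\omega$-game} is a game of length $\omega$ in which each step has a prescribed player and a prescribed nonempty finite set of moves.
Coding moves by bits and inserting idle moves turns it into a game $\mathcal G(A)$, with either player in the role of I, where $A$ is a continuous preimage of that player's winning set.
Thus $\Det(\bG_n)$ extends to $\omega$-games, and $\Det(\bS^1_k)$ is equivalent to $\Det(\bP^1_k)$.
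Also, if a winning set depends on a parameter and is in $\bB$ jointly in the parameter and the play, then the parameters for which the player wins form a set in $\bR$.
\end{enumerate}

We have $\bS^1_1\subseteq\bR$ by (F3).
We also have $\bR\subseteq\bD^1_2$, since ``I wins $\mathcal G(B_\xi)$'' and ``II wins $\mathcal G(B_\xi)$'' are complementary $\bS^1_2$ conditions for Borel $B$.
So the classes $\bG_n$ increase with $n$, and
\begin{equation}\label{eq:delta}
\bG_{m+2}\subseteq\bD^1_m\qquad\text{for all }m\ge2.
\end{equation}

For the projective classes, games on bits and games on natural numbers give equivalent determinacy statements, and their strength is known.
We need the next theorem only for the final corollaries.
In it, $M_k^{\#}(x)$ is the canonical mouse with $k$ Woodin cardinals over the real $x$, and $M_0^{\#}(x)=x^{\#}$.

\begin{theorem}[Martin, Harrington, Neeman, Woodin; see {\cite[Theorem~1.20 and Corollary~2.2]{MSW20}}]\label{thm:mice}
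Determinacy of the lightface $\Sigma^1_1$ sets is equivalent to the existence of $0^{\#}$.
For $k\ge0$, $\Det(\bP^1_{k+1})$ holds iff $M_k^{\#}(x)$ exists and is $\omega_1$-iterable for every real $x$.
\end{theorem}

\section{Skolem Functions and Schedules}

Fix $\varphi=Q_1X_1\ldots Q_nX_n\psi$.
A \emph{cell} is a pair $(i,t)\in\{1,\ldots,n\}\times\mathbb N$, and it holds the valuation of $X_i$ at instant $t$.
It is existential or universal according to $Q_i$.
\emph{Row} $i$ consists of the cells $(i,t)$ with $t\in\mathbb N$.

\begin{definition}[Truth under an order]\label{def:truth}
Let $\prec$ be a strict partial order on the cells.
A \emph{$\prec$-Skolem function} is a map $\theta$ from interpretations $\rho$ of the universal variables to interpretations of the existential ones, such that the value of $\theta(\rho)$ at a cell $\gamma$ depends only on the values of $\rho$ at cells $\gamma'\prec\gamma$.
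For an interpretation $\pi$ of the free variables, we write $\pi\models_\prec\varphi$ if there is a $\prec$-Skolem function $\theta$ such that $\pi$, $\rho$ and $\theta(\rho)$ together satisfy $\psi$, for every $\rho$.
\end{definition}

The classic, weak-behavioral and behavioral semantics of~\cite{DP21} are obtained from the following orders on distinct cells.\footnote{In~\cite{DP21} the function $\theta$ also takes the free variables as arguments. This does not affect truth, because $\pi$ is fixed before $\theta$ is chosen. We read Definitions~3 and~5 of that paper as its text explains them, namely as constraining the output up to the current instant.}
\begin{align*}
(i,t)\pC(i',t') &\iff i<i', \text{ or } i=i' \text{ and } t<t';\\
(i,t)\pWB(i',t') &\iff t<t', \text{ or } t=t' \text{ and } i<i';\\
(i,t)\pB(i',t') &\iff i\le i' \text{ and } t\le t'.
\end{align*}
Note that $\pB$ is the intersection of $\pC$ and $\pWB$.

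\begin{definition}[Schedule, excluded middle]
A \emph{schedule} is a linear order on the cells that contains $\pB$.
The formula $\varphi$ is \emph{determined} on $\pi$ under $\prec$ if $\pi\models_\prec\varphi$ or $\pi\models_\prec\neg\varphi$.
The statement $\EM_n$ says that every formula with $n$ blocks is determined on every interpretation under every schedule.
\end{definition}

Schedules are tied to the behavioral semantics as follows.

\begin{lemma}\label{lem:behavioral}
A function is a $\pB$-Skolem function iff it is a $\prec$-Skolem function for every schedule $\prec$.
\end{lemma}

\begin{proof}
The direction from left to right is immediate.
For the converse, let $\gamma$ be an existential cell and let $\rho,\rho'$ agree on the cells $\pB$-below $\gamma$.
Let $\rho''$ equal $\rho$ on the cells $\pC$-below $\gamma$, and $\rho'$ elsewhere.
Then $\rho''$ agrees with $\rho'$ on the cells $\pWB$-below $\gamma$.
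Since $\pC$ and $\pWB$ are schedules, $\theta(\rho)$, $\theta(\rho'')$ and $\theta(\rho')$ agree at $\gamma$.
\end{proof}

So a formula can be undetermined under a schedule only if the behavioral semantics also leaves it undetermined.
We next describe the shape of schedules.

\begin{lemma}\label{lem:stages}
Every schedule is the concatenation of at most $n$ sets $E_1,\ldots,E_r$, each of order type $\omega$.
Every row has infinitely many cells in exactly one $E_j$, and none in the later ones.
\end{lemma}

\begin{proof}
There are finitely many rows and each is well ordered, so a schedule is a well-order.
It has no last cell.
Let $E_1$ consist of the first $\omega$ cells, $E_2$ of the next $\omega$, and so on while cells remain.
If a row has infinitely many cells in $E_j$, then the initial segment $E_1\cup\dots\cup E_j$ contains the whole row.
Each $E_j$ is infinite, so it exhausts at least one new row, and the process stops after at most $n$ steps.
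\end{proof}

We call the sets $E_j$ \emph{stages}.
The \emph{width} of a stage is the number of rows with infinitely many cells in it.
Widths are positive and add up to $n$.
For example, $\pC$ has $n$ stages of width $1$, and $\pWB$ has one stage of width $n$.
A stage may also contain finitely many cells of other rows.

In the \emph{evaluation game} of $(\varphi,\pi,\prec)$, the cells are filled in the order of the schedule $\prec$, with perfect information.
Eve, or $\exists$, owns the existential blocks and fills their cells.
Adam, or $\forall$, owns the universal ones.
Eve wins a play iff it satisfies $\psi$ together with $\pi$.

A \emph{$j$-position} is a filling of $E_1\cup\dots\cup E_j$.
For a player $P$, let $W^P_r$ be the set of plays won by $P$.
Going backwards, let $W^P_{j-1}$ be the set of $(j-1)$-positions from which $P$ has a strategy, in the $\omega$-game of filling $E_j$, that guarantees a position in $W^P_j$.
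By induction, $W_j^\exists$ and $W_j^\forall$ are disjoint.

\begin{lemma}\label{lem:game}
For a schedule $\prec$, the following are equivalent: $\pi\models_\prec\varphi$; Eve wins the evaluation game; the empty position is in $W_0^\exists$.
The same holds for $\neg\varphi$, Adam and $W_0^\forall$.
\end{lemma}

\begin{proof}
A $\prec$-Skolem function is a strategy that looks only at the opponent's earlier moves.
Conversely, a strategy of Eve determines a play against each $\rho$, by recursion along $\prec$.
If $\rho$ and $\rho'$ agree before an existential cell, then by induction the two plays agree up to and including that cell.
So the strategy defines a $\prec$-Skolem function.
This proves the first equivalence.

If Eve has a winning strategy, then by downward induction on $j$ all $j$-positions consistent with it lie in $W_j^\exists$.
Conversely, choose for every $j$ and every position in $W^\exists_{j-1}$ a strategy that witnesses its membership.
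If the empty position is in $W_0^\exists$, Eve wins by following these strategies in turn.
The argument for Adam is symmetric.
\end{proof}

\section{From Determinacy to Excluded Middle}

We first bound the complexity of the winning positions.
Let $m_j$ be the total width of the stages after $E_j$, so that $m_0=n$ and $m_r=0$.

\begin{lemma}\label{lem:complexity}
For $0\le j\le r$, we have $W_j^\exists\in\bG_{m_j+2}$.
\end{lemma}

\begin{proof}
We use downward induction on $j$.
If $m_j=0$, then $j=r$ and $W_r^\exists$ is the section at $\pi$ of an $\omega$-regular language, so it is in $\bB$.

If $m_j=1$, then $j=r-1$.
The stage $E_r$ is a final segment of the schedule and has width $1$, so it is a tail of a single row.
Consider the interpretations of all variables for which some modification on this tail satisfies $\psi$, or every modification does if the row is universal.
They form an $\omega$-regular language.
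The set $W^\exists_{r-1}$ is a continuous preimage of it, and so is in $\bB$.

Now let $m_j\ge2$, and write $m=m_{j+1}$ and $W=W^\exists_{j+1}$.
If $m\le1$, then $W\in\bB$, and (F4) gives $W_j^\exists\in\bR\subseteq\bG_{m_j+2}$.
If $m\ge2$, then $W\in\bD^1_m$ by~\eqref{eq:delta}, and there are two cases.
\begin{itemize}
\item
$E_{j+1}$ has width $1$.
After finitely many moves, one player makes all the remaining moves of the stage.
So $W_j^\exists$ is obtained from $W$ by one quantifier over a space, followed by finitely many quantifiers over finite sets.
Hence it is in $\bS^1_m\cup\bP^1_m=\bG_{m+3}=\bG_{m_j+2}$.
\item
$E_{j+1}$ has width at least $2$.
A position $\xi$ is in $W_j^\exists$ iff there is a strategy $\sigma$ such that, for every sequence $\tau$ of Adam's moves, the position resulting from $\xi,\sigma,\tau$ is in $W$.
Both $\sigma$ and $\tau$ range over spaces, and the result is continuous in $(\xi,\sigma,\tau)$.
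Hence $W_j^\exists\in\bS^1_{m+1}\subseteq\bG_{m+4}\subseteq\bG_{m_j+2}$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:upper}
For every $n\ge1$, $\Det(\bG_n)$ implies $\EM_n$.
In particular, $\EM_1$, $\EM_2$ and $\EM_3$ hold.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:game}, it suffices to show that $W_j^\forall$ is the complement of $W_j^\exists$ for all $j$.
This holds for $j=r$.
It passes from $j$ to $j-1$ provided that, from every $(j-1)$-position, the $\omega$-game on $E_j$ in which Eve aims at $W_j^\exists$ is determined.

If $E_j$ has width $1$, this game has finitely many changes of player, so backward induction determines it for any winning set.
Otherwise $m_j\le n-2$.
Then Eve's winning set is in $\bG_n$ by Lemma~\ref{lem:complexity}, and the game is determined by (F4).
The last claim follows from Borel determinacy.
\end{proof}

For the simplest matrices, no assumption is needed with any number of blocks.

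\begin{theorem}\label{thm:safety}
If the models of $\psi$ form a closed set or an open set, that is, $\psi$ is a safety or co-safety property, then $\varphi$ is determined on every interpretation under every schedule.
\end{theorem}

\begin{proof}
Passing to $\neg\varphi$ if necessary, assume that $W_r^\exists$ is closed.
Each $W^\exists_{j-1}$ is obtained from $W_j^\exists$ by a continuous substitution and two quantifiers $\exists\sigma\forall\tau$ over compact spaces.
These operations preserve closedness.
So all the $\omega$-games in the proof of Theorem~\ref{thm:upper} are closed, hence determined.
\end{proof}

\section{From Excluded Middle to Determinacy}

We now prove the converse of Theorem~\ref{thm:upper}.
We first simulate infinite games using one fixed schedule and free variables, and then remove the free variables.

\subsection{The doubling schedule}

Fix $n\ge4$.
The \emph{doubling schedule} $\pD$ has $n-2$ stages.
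The first fills rows $1$ and $2$ in \emph{lock-step}:
\[
(1,0),\ (2,0),\ (1,1),\ (2,1),\ \ldots
\]
Then rows $3,\ldots,n-2$ are filled one after another; there are none if $n=4$.
In the last stage, row $n-1$ runs twice as fast as row $n$:
\[
(n{-}1,0),\ (n,0),\ (n{-}1,1),\ (n{-}1,2),\ (n,1),\ (n{-}1,3),\ (n{-}1,4),\ (n,2),\ \ldots
\]
That is, $(n,t)\pD(n-1,t')$ iff $t'\ge2t+1$.

We identify instants with binary words.
The empty word is $0$, and if $w$ is $t$, then $w0$ and $w1$ are $2t+1$ and $2t+2$.
The words of length $k$ form \emph{level} $k$.
This is an interval of instants that starts at $\ell_k=2^k-1$ and lists the words in lexicographic order, which we denote by $\le$.
Let $w^-$ be $w$ without its last bit, and let $\overline w$ be the bitwise complement of $w$.
Complementation reverses the order of each level.
For $v$ in level $k$ and $w$ in level $k+1$, the definition of $\pD$ gives
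\begin{equation}\label{eq:order}
(n,v)\pD(n-1,w)\iff v\le w^- .
\end{equation}
Since $\ell_{k+1}=2\ell_k+1$, we also have
\begin{equation}\label{eq:starts}
(n-1,\ell_k)\pD(n,\ell_k)\pD(n-1,\ell_{k+1}).
\end{equation}

Suppose that the owner of row $n-1$ marks one word in each level.
Require her to repeat, at each mark, the bit that her opponent wrote at the previous mark.
By~\eqref{eq:order}, she can move from $v$ to a child of $v$, but not further left.
Nothing stops her from drifting to the right.
We therefore add a second marker, which works on complemented words and so drifts the other way.
An \LTL{} formula cannot compare the two markers directly, but one bit of comparison per level is enough.

Fix a computable sequence $\eta_0,\eta_1,\ldots$ of binary words, with $|\eta_k|\le k$, in which every word occurs infinitely often.
For $w$ in level $k$, put $T(w)=1$ if $w\rst|\eta_k|\ge\eta_k$, and $T(w)=0$ otherwise.

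\begin{lemma}\label{lem:branch}
Let $b\in2^\omega$, and let $w_k^0,w_k^1$ be words of length $k$, for $k\in\mathbb N$.
Suppose that, for all $k$:
\begin{enumerate}
\item[(a)] $(w^s_{k+1})^-\ge w^s_k$ for $s=0,1$;
\item[(b)] $w^0_{k+1}$ ends in $b(k)$ and $w^1_{k+1}$ ends in $1-b(k)$;
\item[(c)] $T(w^0_k)=T(\overline{w^1_k})$.
\end{enumerate}
Then $w_k^0=b\rst k$ for all $k$.
\end{lemma}

\begin{proof}
Put $u_k=w_k^0$ and $v_k=\overline{w_k^1}$.
By (a) and (b), we have $u_{k+1}\ge u_k\,b(k)$ and $v_{k+1}\le v_k\,b(k)$.
By induction, $v_k\le b\rst k\le u_k$.

Suppose that $v_k<u_k$ for some $k$.
Taking prefixes is monotone for the lexicographic order, so for all $k'\ge k$
\[
v_{k'}\rst k\le v_k<u_k\le u_{k'}\rst k .
\]
Choose $k'\ge k$ with $\eta_{k'}=u_k$.
Then $T(u_{k'})=1$ and $T(v_{k'})=0$, contrary to (c).
Hence $v_k=b\rst k=u_k$ for all $k$.
\end{proof}

\subsection{Simulating a game}

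For $d\ge2$ we define a formula $\Phi_{n,d}$ with $n$ blocks.
Its quantifiers alternate and end with $Q_{n-1}=\exists$ and $Q_n=\forall$.
Its blocks are $X_i=\{x_i\}$ for $i\le n-2$, and
\[
X_{n-1}=\{x_{n-1},p_0,p_1,r_0,r_1\},\qquad X_n=\{x_n,q_0,q_1\}.
\]
The variables $p_s$ are Eve's markers, $q_s$ are Adam's challenges, and $r_s$ are Eve's responses.

The variables $x_i$ are read in rotation at the starts of the levels.
Precisely, a play defines sequences $z_1,\ldots,z_n\in2^\omega$ and their \emph{interleaving} $b\in2^\omega$ by
\[
b(nj+i-1)=z_i(j)=x_i(\ell_{nj+i-1})\qquad(1\le i\le n,\ j\in\mathbb N).
\]

The free variables describe a $d$-coloring $c$.
Their intended interpretation $\pi_c$ is given, at an instant $w$, as follows:
\begin{itemize}
\item $\vlev$ holds iff $w$ is the first word of its level;
\item $\vturn_i$, for $1\le i\le n$, holds iff $|w|\equiv i-1\pmod n$;
\item $\vlast$ holds iff $w$ ends in $1$;
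\item $\vtest_0$ has value $T(w)$ and $\vtest_1$ has value $T(\overline w)$;
\item $\vcol_e$, for $1\le e\le d$, holds iff $c(w)=e$.
\end{itemize}
Thus $\pi_c$ is computable from $c$.
We use the abbreviations
\begin{gather*}
\beta=\bigvee_{i}(\vturn_i\wedge x_i),\qquad
\At_s(\chi)=\neg p_s\U(p_s\wedge\chi),\\
\Next(\chi)=\X\bigl(\neg\vlev\U(\vlev\wedge\chi)\bigr).
\end{gather*}
At instant $\ell_k$, the formula $\beta$ has value $b(k)$, the formula $\At_s(\chi)$ evaluates $\chi$ at the first instant from $\ell_k$ on that is marked by $p_s$, and $\Next(\chi)$ evaluates $\chi$ at $\ell_{k+1}$.
The matrix of $\Phi_{n,d}$ is $\psi_1\wedge\dots\wedge\psi_5$, where
\begin{align*}
\psi_1&=\bigwedge_{s=0,1}\Bigl[\G\bigl(\vlev\to p_s\vee\X(\neg\vlev\U(\neg\vlev\wedge p_s))\bigr)\\
&\hspace{4.5em}\wedge\G\bigl(p_s\to\X(\neg p_s\U\vlev)\bigr)\Bigr],\\
\psi_2&=\G\Bigl(\vlev\to\bigl(\beta\leftrightarrow\Next(\At_0(\vlast))\bigr)\wedge\bigl(\beta\leftrightarrow\Next(\At_1(\neg\vlast))\bigr)\Bigr),\\
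\psi_3&=\G\Bigl(\vlev\to\bigl(\At_0(\vtest_0)\leftrightarrow\At_1(\vtest_1)\bigr)\Bigr),\\
\psi_4&=\bigwedge_{s=0,1}\G\Bigl(\vlev\to\bigl(\At_s(q_s)\leftrightarrow\Next(\At_s(r_s))\bigr)\Bigr),\\
\psi_5&=\bigvee_{e\text{ even}}\Bigl(\G\F(p_0\wedge\vcol_e)\wedge\bigwedge_{e'>e}\F\G\neg(p_0\wedge\vcol_{e'})\Bigr).
\end{align*}
On $\pi_c$, the formula $\psi_1$ says that $p_s$ marks exactly one word $w_k^s$ in each level $k$.
Given this, $\psi_2$ and $\psi_3$ express conditions (b) and (c) of Lemma~\ref{lem:branch}.
The formula $\psi_4$ says that $r_s(w^s_{k+1})=q_s(w^s_k)$ for all $k$ and $s$.
Finally, $\psi_5$ says that $\limsup_k c(w_k^0)$ is even.
Condition (a) is not in the matrix, since the schedule will enforce it.

Let $B^c\subseteq(2^\omega)^n$ be the set of tuples whose interleaving is in $[c]$.

\begin{lemma}\label{lem:last}
In the evaluation game of $(\Phi_{n,d},\pi_c,\pD)$, consider a position at the start of the last stage, and let $\vec z=(z_1,\ldots,z_{n-2})$ be the sequences it defines.
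If $\vec z\in\Game B^c$, then Eve wins from this position.
Otherwise Adam does.
\end{lemma}

\begin{proof}
By~\eqref{eq:starts}, the cells carrying $z_{n-1}(0),z_n(0),z_{n-1}(1),z_n(1),\ldots$ are filled in this order.
So on these cells Eve can follow any strategy of I in $\mathcal G(B^c_{\vec z})$, and Adam can follow any strategy of II.
Values not specified below are $0$.

Suppose that $\vec z\in\Game B^c$.
Eve follows a winning strategy of I, which ensures $b\in[c]$.
By~\eqref{eq:starts}, she knows $b\rst k$ when she starts level $k$.
In that level she marks $w_k^0=b\rst k$ and $w_k^1=\overline{b\rst k}$.
Then $\psi_1$, $\psi_2$, $\psi_3$ and $\psi_5$ hold.
Moreover $(w^s_{k+1})^-=w^s_k$, so by~\eqref{eq:order} Adam fills $(n,w_k^s)$ before she fills $(n-1,w^s_{k+1})$.
She sets $r_s(w^s_{k+1})=q_s(w_k^s)$, and $\psi_4$ holds too.

Suppose that $\vec z\notin\Game B^c$.
By Borel determinacy II has a winning strategy.
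Adam follows it, which ensures $b\notin[c]$.
He chooses $q_s(v)$, for $v$ in level $k$, as follows.
If Eve has already marked with $p_s$ some word of level $k+1$, he takes the first such word $w$ and sets $q_s(v)=1-r_s(w)$.

Assume for contradiction that a resulting play satisfies the matrix.
By $\psi_1$, the words $w_k^s$ are well defined.
If $(w^s_{k+1})^-<w^s_k$ for some $k$ and $s$, then by~\eqref{eq:order} the cell $(n-1,w^s_{k+1})$ is filled before $(n,w^s_k)$.
Adam then sets $q_s(w^s_k)=1-r_s(w^s_{k+1})$, contrary to $\psi_4$.
So condition (a) of Lemma~\ref{lem:branch} holds.
Conditions (b) and (c) hold by $\psi_2$ and $\psi_3$, and therefore $w_k^0=b\rst k$ for all $k$.
Now $\psi_5$ gives $b\in[c]$, a contradiction.
\end{proof}

The middle stages supply quantifiers over $2^\omega$, and the first stage supplies a game.
Put
\[
A^c=\{(z_1,z_2)\mid Q_3z_3\ldots Q_{n-2}z_{n-2}\ \ (z_1,\ldots,z_{n-2})\in\Game B^c\}.
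\]
Let $\mathcal H^c$ be the game in which the owners of blocks $1$ and $2$ alternately choose the bits $z_1(0),z_2(0),z_1(1),\ldots$, and Eve wins the play iff $(z_1,z_2)\in A^c$.

\begin{theorem}\label{thm:simulation}
Let $n\ge4$ and $d\ge2$, and let $c$ be a $d$-coloring.
A player wins the evaluation game of $(\Phi_{n,d},\pi_c,\pD)$ iff that player wins $\mathcal H^c$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:last}, $W^\exists_{n-3}$ consists of the positions with $\vec z\in\Game B^c$, and $W^\forall_{n-3}$ is its complement.
For $3\le i\le n-2$, row $i$ is a stage by itself.
Its owner can make $z_i$ any element of $2^\omega$, and the row affects no other $z_{i'}$.
Hence $W_1^\exists$ consists of the positions with $(z_1,z_2)\in A^c$, and $W_1^\forall$ is its complement.

In the first stage, the cells carrying $z_1(0),z_2(0),z_1(1),\ldots$ are filled in this order, and no other cell affects membership in $W_1^\exists$.
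So this stage is $\mathcal H^c$ with idle moves inserted.
A winning strategy in $\mathcal H^c$ wins the stage by ignoring the idle moves.
A winning strategy in the stage wins $\mathcal H^c$ by taking the opponent's idle moves to be $0$.
Lemma~\ref{lem:game} concludes the proof.
\end{proof}

\subsection{Closed formulas}

An interpretation of the free variables can be stored in the schedule, by exchanging some adjacent cells of the first stage.
This requires no additional block.

\begin{lemma}\label{lem:closed}
From a formula $\varphi$ with $n\ge2$ blocks one can compute a closed formula $\varphi^\circ$ with $n$ blocks that has the following property.
Let $\pi$ be an interpretation, and let $\prec$ be a schedule whose first stage consists of rows $1$ and $2$ in lock-step.
Then there is a schedule $\prec^\circ$, uniformly computable from $\varphi$, $\pi$ and $\prec$, such that a player wins the evaluation game of $(\varphi^\circ,\prec^\circ)$ iff that player wins the evaluation game of $(\varphi,\pi,\prec)$.
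\end{lemma}

\begin{proof}
List the valuations of the free variables as $a_0,\ldots,a_{h-1}$, and put $N=h+1$.
\emph{Frame} $t$ consists of the instants $Nt,\ldots,Nt+h$.
Let
\[
S=\{Nt+e\mid t\in\mathbb N,\ e<h,\ \pi(t)=a_e\}.
\]
This set contains exactly one instant of each frame, never the last.

\emph{The schedule.}
The first stage of $\prec^\circ$ is the lock-step order on rows $1$ and $2$, except that the adjacent cells $(2,u)$ and $(1,u+1)$ are exchanged for each $u\in S$.
Thus
\begin{equation}\label{eq:swap}
(1,u+1)\prec^\circ(2,u)\iff u\in S.
\end{equation}
The rest of $\prec^\circ$ is obtained from the rest of $\prec$ by replacing each cell $(i,t)$ with the run $(i,Nt),\ldots,(i,Nt+h)$.
The exchanged cells are incomparable in $\pB$, so $\prec^\circ$ is a schedule.
The map $(i,t)\mapsto(i,Nt)$ embeds $\prec$ into $\prec^\circ$.
Reading the old variables at the cells $(i,Nt)$ turns a play of the new game into a play of the old one, which we call its \emph{sample}.

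\emph{The formula.}
Add a fresh variable $y$ to $X_1$ and fresh variables $f,g,y'$ to $X_2$.
Let $\alpha$ be the conjunction of
\begin{gather*}
f\wedge\G\Bigl(f\to\X^Nf\wedge\bigwedge_{0<j<N}\X^j\neg f\Bigr),\qquad
\G\bigl(g\to(y'\leftrightarrow\X y)\bigr),\\
\G\Bigl(f\to\bigvee_{e<h}\Bigl(\X^eg\wedge\bigwedge_{j<N,\ j\ne e}\X^j\neg g\Bigr)\Bigr).
\end{gather*}
So $f$ marks the starts of the frames, $g$ marks one instant in each frame, and at that instant $y'$ equals the next value of $y$.
Define a translation $\chi\mapsto\chi^*$ that fixes the bound variables, commutes with the Boolean connectives, and satisfies
\begin{gather*}
x^*=\bigvee_{e\,:\,x\in a_e}\X^eg\quad\text{for free }x,\\
(\X\chi)^*=\X^N\chi^*,\qquad
(\chi_1\U\chi_2)^*=(f\to\chi_1^*)\U(f\wedge\chi_2^*).
\end{gather*}
Let $\psi$ be the matrix of $\varphi$.
The matrix of $\varphi^\circ$ is $\alpha\wedge\psi^*$ if $Q_2=\exists$, and $\alpha\to\psi^*$ if $Q_2=\forall$.
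Call the owner of block $2$ the \emph{announcer} and the other player the \emph{checker}.
The announcer loses every play that violates $\alpha$.

Call a play \emph{faithful} if it satisfies $\alpha$ and $g$ holds exactly on $S$.
In a faithful play, induction on $\chi$ shows that $\chi^*$ holds at $Nt$ iff $\chi$ holds at $t$ in the sample together with $\pi$.
So a faithful play has the same winner as its sample.

\emph{Two routines.}
By~\eqref{eq:swap}, the players can set the fresh variables as follows, with unspecified values $0$.
\begin{itemize}
\item
The announcer makes $f$ true at the multiples of $N$, makes $g$ true on $S$, and sets $y'(u)=y(u+1)$ for $u\in S$.
Then the play is faithful.
\item
The checker sets $y(u+1)=1-y'(u)$ for $u\notin S$.
If the play satisfies $\alpha$, then $g$ can hold only on $S$.
Since $g$ holds once in each frame, the play is then faithful.
\end{itemize}

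\emph{Transfer of strategies.}
Suppose that $P$ wins the old game.
In the new game, $P$ follows the appropriate routine and uses the old winning strategy on the sample.
Either the play is faithful, or $P$ is the checker and $\alpha$ fails.
In both cases $P$ wins.

Conversely, let $\sigma$ be a winning strategy of $P$ in the new game.
To play the old game, $P$ runs $\sigma$ against a simulated opponent.
This opponent follows the appropriate routine, copies the real opponent's move at $(i,t)$ to $(i,Nt)$, and sets the old variables to $0$ in all other cells.
At a cell $(i,t)$ of $P$, the real move is the value that $\sigma$ gives to the old variables at $(i,Nt)$.
This is a strategy because $(i,t)\mapsto(i,Nt)$ is an order embedding.
The simulated play satisfies $\alpha$: if $P$ is the announcer, because $\sigma$ is winning, and otherwise by the announcer's routine.
As the opponent follows a routine, the play is faithful.
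So $P$ wins its sample, which is the real play.
\end{proof}

\subsection{The strength of excluded middle}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $n\ge4$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\Det(\bG_n)$;
\item[(2)] $\EM_n$;
\item[(3)] every formula with $n$ blocks is determined on every interpretation under the doubling schedule;
\item[(4)] every closed formula with $n$ blocks is determined under every schedule.
\end{enumerate}
For $n\ge5$, they are also equivalent to $\Det(\bP^1_{n-3})$, and to:
\begin{enumerate}
\item[(5)] the closed formula $\Phi^\circ_{n,2}$ is determined under every schedule.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} shows that (1) implies (2), and (2) clearly implies (3), (4) and (5).
By Lemma~\ref{lem:game}, Theorem~\ref{thm:simulation} and Lemma~\ref{lem:closed}, each of (3) and (4) implies that $\mathcal H^c$ is determined for every coloring $c$.
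Likewise, (5) implies this for every $2$-coloring.
It remains to derive (1).

Let $n=4$.
Then Eve owns block $1$, and $\mathcal H^c$ is $\mathcal G(\Game B^c)$.
Interleaving is a homeomorphism, so by (F2) the set $B^c$ ranges over all subsets of $(2^\omega)^4$ in $\bB$.
Hence $\Det(\bR)$ holds.

Let $n\ge5$, and let $C\subseteq(2^\omega)^{n-1}$ be any $\bP^0_2$ set.
By (F2) there is a $2$-coloring $c$ with $B^c=C\times2^\omega$.
Since $z_n$ is then irrelevant, $\Game$ acts as the quantifier $\exists z_{n-1}$, and
\[
A^c=\{(z_1,z_2)\mid Q_3z_3\ldots Q_{n-1}z_{n-1}\ \ (z_1,\ldots,z_{n-1})\in C\}.
\]
These are $n-3$ alternating quantifiers, the innermost existential, so (F3) applies.
If $n$ is even, then $A^c$ ranges over the $\bS^1_{n-3}$ sets and Eve moves first in $\mathcal H^c$.
If $n$ is odd, then $A^c$ ranges over the $\bP^1_{n-3}$ sets and Adam moves first.
In both cases the first player's winning set ranges over all $\bS^1_{n-3}$ sets.
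So $\Det(\bS^1_{n-3})$ holds.
By (F4), this is equivalent both to $\Det(\bP^1_{n-3})$ and to $\Det(\bG_n)$.
\end{proof}

Theorems~\ref{thm:mice}, \ref{thm:upper} and~\ref{thm:main}, together with $\bS^1_1\subseteq\bR$, give the following.

\begin{corollary}\label{cor:pd}
$\EM_n$ holds for all $n$ iff every projective game is determined.
$\EM_4$ implies that every real has a sharp.
For $k\ge1$, $\EM_{k+4}$ holds iff $M_k^{\#}(x)$ exists and is $\omega_1$-iterable for every real $x$.
\end{corollary}

All the constructions are effective, so a failure of excluded middle does not require a noncomputable schedule.

\begin{corollary}\label{cor:L}
If $0^{\#}$ does not exist, in particular if $V=L$, then there is a computable schedule under which neither $\Phi^\circ_{4,2}$ nor its negation is true.
Hence $\EM_4$ is not provable in ZFC, provided that ZFC is consistent.
\end{corollary}

\begin{proof}
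By Theorem~\ref{thm:mice}, some lightface $\Sigma^1_1$ game $\mathcal G(A)$ is undetermined.
Take $n=4$.
By (F3), there is a computable $2$-coloring $c$ such that $B^c$ does not depend on $z_4$ and $A^c=A$.
Then $\pi_c$ is computable, and so is the schedule that Lemma~\ref{lem:closed} builds from $\pi_c$ and $\pD$.
By that lemma and Theorem~\ref{thm:simulation}, neither player wins the evaluation game of $\Phi^\circ_{4,2}$ under this schedule.
\end{proof}

The three semantics of~\cite{DP21} are decidable.
The same constructions show how far truth under computable schedules is from being so.

\begin{corollary}\label{cor:soa}
From a sentence of second-order arithmetic one can compute a closed formula and a program for a schedule, such that the formula is true under the schedule iff the sentence is true.
\end{corollary}

\begin{proof}
By the effective part of (F3), the sentence can be put in the form $Q_3z_3\ldots Q_{n-1}z_{n-1}\,C$, for some $n\ge4$ and a lightface $\Pi^0_2$ condition $C$ on $z_3,\ldots,z_{n-1}$.
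Compute a $2$-coloring $c$ such that $B^c$ expresses $C$ and ignores $z_1$, $z_2$ and $z_n$.
Then $A^c$ is the whole space if the sentence is true, and is empty otherwise.
Apply Theorem~\ref{thm:simulation} and Lemma~\ref{lem:closed}.
\end{proof}

\section{Related Work in Formal Methods and Set Theory}

The three semantics that we start from, and the failure of excluded middle for the behavioral one, are from De Giacomo and Perelli~\cite{DP21}.
Definition~\ref{def:truth} treats them as partially ordered quantifiers in the sense of Henkin~\cite{Hen61}.
Bellier et al.~\cite{BBDM21} avoid undetermined formulas by another route, a compositional semantics that treats the two players symmetrically.
Winter and Zimmermann~\cite{WZ24} decide the existence of computable Skolem functions in HyperLTL model checking.
Their functions may look ahead, but never see variables quantified later in the prefix.

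With two blocks and one stage, our evaluation games are the delay games of Hosch and Landweber~\cite{HL72,HKT12}.
Klein and Zimmermann~\cite{KZ15} proved these determined for Borel conditions.
Rabinovich~\cite{Rab09} proved in ZFC that games of any countable ordinal length with monadic second-order winning conditions are determined.
His conditions read the moves in the order in which they are played.
Ours read them by instants, and so align moves from different stages.

The closest independence results are those of Finkel.
He showed that determinacy for real-time one-counter B\"uchi automata~\cite{Fin13} and for two-tape B\"uchi automata~\cite{Fin16} is equivalent to lightface analytic determinacy.
The analogous statement for Wadge games between Petri nets is in Finkel and Skrzypczak~\cite{FS21}.
Two ideas behind Lemma~\ref{lem:branch} come from this literature.
That a quantity which can drift in only one direction suffices for $\bS^1_1$-hardness is shown by Skrzypczak's automaton with one blind counter, presented in~\cite{FS21}.
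Pairing such a quantity with its complement is a standard way to make a simulation by blind counters exact.

It is well known that longer games trade length for projective complexity.
For instance, $\bP^1_1$ determinacy at length $\omega\cdot(k+1)$ is equivalent to $\bP^1_{k+1}$ determinacy at length $\omega$; see~\cite{Nee04,GM26}.
The proof of Theorem~\ref{thm:upper} is the usual backward induction for such games, with a saving due to $\omega$-regularity.
The lower bounds for long games use arbitrary winning sets of a given topological class, which an \LTL{} matrix does not provide.

Finally, small additions to monadic logic over $\omega$ are known to be very powerful.
Robinson~\cite{Rob58} showed that adding the doubling function makes it undecidable, and Corollary~\ref{cor:soa} is in that tradition.
Hummel and Skrzypczak~\cite{HS12} showed that the unbounding quantifier reaches every projective level.
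In our setting the formula cannot mention doubling, which affects only what the players know when they move.

\section{Conclusion}

We considered the linear orders that extend the dependency order of behavioral \QLTL, and asked whether they all restore excluded middle.
They do for formulas with at most three blocks, and for safety and co-safety matrices.
From four blocks on, the statement is equivalent to a determinacy axiom, which we identified for each number of blocks.
Taken together, these axioms are projective determinacy.

Our results are organized by the quantifier prefix and do not classify individual schedules.
With free variables, the classic and weak-behavioral schedules need no assumption beyond ZFC, while the doubling schedule is as strong as all schedules together.
We leave open which strengths other schedules can have.

\end{document}
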